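# Twice Epi-Differentiability of Orthogonally Invariant Functions of Compact Operators and Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functions $F=f\circ\sigma$ of the singular values on an arbitrary separable symmetrically normed ideal of compact operators. We derive an exact formula for the second subderivative of $F$, and prove that $F$ is twice epi-differentiable if and only if $f$ is. The operator may have infinite rank, and $f$ need not be convex, Lipschitz continuous or parabolically regular. For convex $f$, both results also hold in the sense of Mosco. Examples show that the kernel of the operator must be counted, that the Mosco version fails without convexity, and that parabolic regularity, which is inherited at finite rank, can be lost at infinite rank. As an application, we treat the nuclear norm and obtain no-gap second-order optimality conditions on the Schatten classes.

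## 1 Introduction

Consider the optimization problem
$$\min_{Z\in\mathbb M}\ \psi(Z)+F(Z),\tag{P}$$
where $\mathbb M$ is a space of compact operators between real separable Hilbert spaces, such as the trace class, the Hilbert–Schmidt class or the $m\times n$ matrices. The function $\psi$ is twice differentiable, and $F=f\circ\sigma$ is an absolutely symmetric function $f$ of the singular values. Examples of $F$ are the nuclear norm, the Schatten norms and quasi-norms, and the indicator function of a rank constraint.

For matrices, the first-order theory of such functions is due to Lewis [11] and Lewis and Sendov [12]. Mohammadi and Sarabi [13] studied parabolic regularity of convex functions of eigenvalues. He, Kan and Song [9, Theorem 5.6 and Proposition 5.7] obtained the counterpart for singular values. They assume that $f$ is lower semicontinuous (lsc), convex, locally Lipschitz continuous relative to its domain, parabolically epi-differentiable at $\sigma(X)$, and parabolically regular at $\sigma(X)$ for $\sigma(Y)$. They conclude that $F$ is parabolically regular and twice epi-differentiable at $X$ for $Y\in\partial F(X)$, and they compute its second subderivative. More recently, Ding, Sarabi and Wang [5, Theorem 3.4] showed that a function of the eigenvalues of a symmetric matrix is twice epi-differentiable for a regular subgradient exactly when its symmetric part is. They drop convexity but keep the Lipschitz assumption.

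For compact operators, first-order results appear in Borwein, Read, Lewis and Zhu [2] and in Bùi, Bùi and Clason [3]. We know of no corresponding result on twice epi-differentiability. The proofs in [5, 9, 13] use second-order expansions of eigenvalues such as Torki's [15], whose remainders depend on spectral gaps. At infinite rank the gaps tend to zero, and the curvature term can be an unbounded quadratic form. In fact, the theorem of [9] is false for Hilbert–Schmidt operators if it is transcribed literally (Example 4.7).

Our main result, Theorem 4.4, holds in finite and infinite dimensions. Write $X=\operatorname{diag}x$ and $Y=\operatorname{diag}y$ in suitable bases, keeping the zero entries. Then
$$\mathrm d^2F(X\mid Y)(H)=\mathrm d^2f(x\mid y)(c(H))+q(H)\qquad\text{for all }H\in\mathbb M,$$
with an explicit sequence $c(H)$ and an explicit series $q(H)$. Moreover, twice epi-differentiability of $F$ is equivalent to that of $f$. On ideals contained in the Hilbert–Schmidt class, the only hypothesis is that $y$ is a proximal subgradient. On other ideals we also require $x$ and $y$ to be similarly ordered, which is automatic for convex $f$. For lsc convex $f$ we prove the same statements for weak second subderivatives, which are the ones needed for sufficient optimality conditions. Together with Theorem 4.5, this contains the theorem of [9].

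The proof does not expand singular values. We obtain $q$ by moving along orbits of the orthogonal groups, an idea used for subgradients in [12] and for Hessians by Drusvyatskiy and Paquette [7]. We then compare $F$ with $f$ through a dimension-free estimate, which builds on the use of Birkhoff's theorem by Hoffman and Wielandt [10].

Section 2 fixes the setting, and Section 3 proves the dimension-free estimate. Section 4 contains the main theorem, the result on parabolic regularity and three counterexamples. Section 5 treats the nuclear norm and problem (P).

## 2 Preliminaries

### 2.1 Notation

Let $I=\{1,\dots,n\}$ or $I=\mathbb N$. Let $J=I\cup\beta_0$, where $\beta_0$ is at most countable and disjoint from $I$. Fix a norm on the finitely supported real sequences on $I$ that is invariant under signed permutations and satisfies $\|e_1\|=1$. Let $\mathbb E\subset c_0(I)$ be the completion. Examples are $c_0$ and $\ell^p$, $1\le p<\infty$.

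For $z\in\mathbb E$, let $z^*$ be the nonincreasing rearrangement of $|z|$. It omits the zero entries when $z$ has infinite support. For $\Lambda\subset I$, the sequence $z_\Lambda$ equals $z$ on $\Lambda$ and vanishes on the complement $\Lambda^c$.

Let $\mathbb M$ be the Banach space of compact operators $Z\colon\ell^2(I)\to\ell^2(J)$ with $\sigma(Z)\in\mathbb E$, normed by $\|Z\|=\|\sigma(Z)\|$. We identify operators with matrices. We write $E_{ji}$ for the matrix units, $\operatorname{dg}Z=(Z_{ii})_{i\in I}$ for the diagonal, and $\|\cdot\|_2$ for the $\ell^2$ and Hilbert–Schmidt norms. Fix finite sets $J_N\uparrow J$ such that $I_N=J_N\cap I$ is an initial segment of $I$. Let $Z_N$ equal $Z$ on $J_N\times I_N$ and vanish elsewhere.

We use the following standard facts; see [8, Chapters II–III] and [1, Chapter IV].

- $\|Z\|_{\rm op}\le\|Z\|$, $\ \|AZB\|\le\|A\|_{\rm op}\|Z\|\|B\|_{\rm op}$, and $\|Z_N-Z\|\to0$.
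- Passing to a block diagonal part is a contraction of $\mathbb M$. In particular, $\|\operatorname{dg}Z\|\le\|Z\|$.
- Every element of $\mathbb M^*$ has the form $Z\mapsto\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$ with $Y$ bounded. If $\mathbb E\ne\ell^1$ as a set, then $Y$ is compact.
- Mirsky's inequality holds:
$$\|\sigma(Z)-\sigma(Z')\|\le\|Z-Z'\|,\qquad\text{and in particular}\qquad\|z^*-z'^*\|\le\|z-z'\|.\tag{2.1}$$

Throughout, $f\colon\mathbb E\to(-\infty,+\infty]$ is *absolutely symmetric*, meaning that $f(z)=f(z^*)$, and $F=f\circ\sigma$.

In $\mathbb E$ or $\mathbb M$, we write $w_k\rightharpoonup w$ if $(w_k)$ is bounded and converges to $w$ entrywise. This is weak convergence when $\mathbb E=\ell^p$ with $1<p<\infty$, and weak\* convergence when $\mathbb E=\ell^1$.

Let $g$ be a function on one of these spaces, finite at $\bar x$. A continuous linear functional $\bar y$ is a *proximal subgradient* of $g$ at $\bar x$ if, for some $\rho\ge0$ and $\varepsilon_0>0$,
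$$g(z)\ge g(\bar x)+\langle\bar y,z-\bar x\rangle-\tfrac\rho2\|z-\bar x\|^2\qquad\text{whenever }\|z-\bar x\|\le\varepsilon_0.\tag{2.2}$$
For convex $g$ this means $\bar y\in\partial g(\bar x)$. Put
$$\Delta_tg(w)=\frac{g(\bar x+tw)-g(\bar x)-t\langle\bar y,w\rangle}{t^2/2}.$$
For a sequence $\tau=(t_k)$ with $t_k\downarrow0$ and a number $0\le R<\infty$, define
$$Q^{\tau,R}g(w)=\inf\Big\{\liminf_k\Delta_{t_k}g(w_k):\ w_k\rightharpoonup w,\ \limsup_k\|w_k-w\|\le R\Big\}.$$
The *second subderivative* and the *weak second subderivative* are
$$\mathrm d^2g(\bar x\mid\bar y)=\inf_\tau Q^{\tau,0}g,\qquad\mathrm d_w^2g(\bar x\mid\bar y)=\inf_{\tau,R}Q^{\tau,R}g.$$
We omit $(\bar x\mid\bar y)$ when it is clear. The function $g$ is *twice epi-differentiable* at $\bar x$ for $\bar y$ if for all $\tau$ and $w$ there are $w_k\to w$ with $\Delta_{t_k}g(w_k)\to\mathrm d^2g(w)$. It is *strongly* twice epi-differentiable if in addition $\mathrm d_w^2g=\mathrm d^2g$. In reflexive spaces this is Mosco convergence of $\Delta_tg$, as in Do [6].

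For a proximal subgradient $\bar y$, put
$$\mathrm d_p^2g(w)=\inf_z\ \liminf_{t\downarrow0,\ z'\to z}\Delta_tg\big(w+\tfrac t2z'\big)\ \ge\ \mathrm d^2g(w).$$
If the subderivative $\mathrm dg(\bar x)(w)$ equals $\langle\bar y,w\rangle$, the lower limit is the parabolic subderivative $\mathrm d^2g(\bar x)(w\mid z)$ minus $\langle\bar y,z\rangle$. For all other $w$, both sides are $+\infty$. Thus *parabolic regularity* at $\bar x$ for $\bar y$ [14, Definition 13.65] means $\mathrm d_p^2g=\mathrm d^2g$.

**Lemma 2.1.** (i) *Each $Q^{\tau,R}g$ is lsc for the norm.*

(ii) *The function $g$ is twice epi-differentiable if and only if $Q^{\tau,0}g$ is independent of $\tau$. It is strongly so if and only if $Q^{\tau,R}g$ is independent of $(\tau,R)$.*

*Proof.* (i) Let $w^j\to w$ and $Q^{\tau,R}g(w^j)<a$. Enumerate the entries. Choose $k_1<k_2<\cdots$ and $z^j$ such that $\Delta_{t_{k_j}}g(z^j)<a$, $\|z^j-w^j\|\le R+1/j$, and the first $j$ entries of $z^j-w^j$ have modulus less than $1/j$. Taking $w_{k_j}=z^j$, and $w_k=w$ for the other $k$, gives $Q^{\tau,R}g(w)\le a$.

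(ii) Necessity is clear. Suppose that $Q^{\tau,0}g=\mathrm d^2g$ for all $\tau$. Fix $\tau$, $w$, $a>\mathrm d^2g(w)$ and $\varepsilon>0$. Then $\inf_{\|w'-w\|\le\varepsilon}\Delta_{t_k}g(w')<a$ for all large $k$, since otherwise a subsequence $\tau'$ would give $Q^{\tau',0}g(w)\ge a$. A diagonal choice yields the required $w_k$. The second assertion follows from $\mathrm d_w^2g\le Q^{\tau,R}g\le Q^{\tau,0}g$. ∎

### 2.2 Singular Values and Subgradients

We use the symmetric operator $\mathcal B(Z)=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}$.

**Proposition 2.2.** *Let $Y$ be a proximal subgradient of $F$ at $X$. Suppose that the compression of $Y$ to a map $\ker X\to\ker X^T$ is compact, which is automatic if $\mathbb E\neq\ell^1$. After a change of orthonormal bases, and possibly a transposition,*
$$X=\operatorname{diag}x,\qquad Y=\operatorname{diag}y,\qquad x\ge0,\qquad y_i\ge0\ \text{ whenever }x_i=0,\tag{2.3}$$
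*and $y$ is a proximal subgradient of $f$ at $x$.*

*Proof.* Let $A,B$ be skew-symmetric and of finite rank. Since $F$ is constant along $e^{tA}Xe^{tB}$, (2.2) gives $\langle Y,AX+XB\rangle=0$. Hence $XY^T$ and $X^TY$ are symmetric, so $\mathcal B(X)$ and $\mathcal B(Y)$ commute. The restriction of $\mathcal B(Y)$ to each eigenspace of $\mathcal B(X)$ is compact. Therefore the joint eigenspaces $\mathcal E(a,b)$ span the whole space.

The map $(u,v)\mapsto(u,-v)$ takes $\mathcal E(a,b)$ onto $\mathcal E(-a,-b)$. Choose orthonormal bases $(u_i,v_i)/\sqrt2$ of the spaces with $a>0$, or with $a=0<b$. These vectors are orthogonal to all $(u_j,-v_j)$, so $(u_i)$ and $(v_i)$ are orthonormal families. They satisfy $Xv_i=au_i$ and $Yv_i=bu_i$. Complete them by bases of $\ker X^T\cap\ker Y^T$ and $\ker X\cap\ker Y$, and transpose if the first space has the smaller dimension. This gives (2.3). The last assertion follows by restricting (2.2) to diagonal operators. ∎

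From now on, $x\in\mathbb E$, $y\in\mathbb E^*$, $X$ and $Y$ are as in (2.3). All quotients of $f$ and $F$ are taken at $(x,y)$ and $(X,Y)$. We call $x$ and $y$ *similarly ordered* if $y\ge0$ and $(x_i-x_j)(y_i-y_j)\ge0$ for all $i,j$. Our hypothesis is the following.

**(A)** $y$ is a proximal subgradient of $f$ at $x$, and at least one of these conditions holds:

- (a) $x$ and $y$ are similarly ordered;
- (b) $\mathbb E\subset\ell^2$.

**Lemma 2.3.** *If $y$ is a proximal subgradient of $f$ at $x$, then $x$ and $y+rx$ are similarly ordered for some $r\ge0$. If $f$ is convex, one can take $r=0$.*

*Proof.* Apply (2.2) to the sequences obtained from $x$ by exchanging $x_i$ and $x_j$, or by changing the sign of $x_i$. This shows that the quotients $(y_i-y_j)/(x_i-x_j)$ and $y_i/x_i$ are at least $-2\rho$ when their denominators have modulus in $(0,\varepsilon_0/2]$. For larger denominators they are at least $-4\|y\|_\infty/\varepsilon_0$. If $f$ is convex, then $\rho=0$ and $\varepsilon_0$ is arbitrary. ∎

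Let $\mathcal G$ be the following family of matrices $G$. To each we attach a linear form $\ell_G$ and a linear map $L_G$ on $\mathbb M$. Here $K_{ij}=E_{ij}-E_{ji}$ acts on $\ell^2(J)$ or $\ell^2(I)$, as appropriate.

| $G$ | indices | $\ell_G(z)$ | $L_GZ$ |
|---|---|---|---|
| $(E_{ij}+E_{ji})/\sqrt2$ | $i<j$ in $I$ | $z_i-z_j$ | $-K_{ij}Z+ZK_{ij}$ |
| $(E_{ij}-E_{ji})/\sqrt2$ | $i<j$ in $I$ | $z_i+z_j$ | $K_{ij}Z+ZK_{ij}$ |
| $E_{ji}$ | $j\in\beta_0,\ i\in I$ | $z_i$ | $K_{ji}Z$ |

Together with the $E_{ii}$, these matrices form an orthonormal basis of the finitely supported matrices. Direct multiplication gives
$$L_G(\operatorname{diag}z)=\ell_G(z)\,G.\tag{2.4}$$
Split $\mathcal G$ into
$$\mathcal G_1=\{\ell_G(x)\ne0\},\qquad\mathcal G_\infty=\{\ell_G(x)=0\ne\ell_G(y)\},\qquad\mathcal G_0=\{\ell_G(x)=\ell_G(y)=0\}.$$
We adopt the conventions $0/0=0$, $a/0=+\infty$ for every $a\ne0$, and $\infty\cdot0=0$. Put $\kappa_G=\ell_G(y)/\ell_G(x)$ and $q(H)=\sum_G\kappa_G\langle G,H\rangle^2$. Explicitly,
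$$q(H)=\sum_{i<j}\left[\frac{y_i-y_j}{x_i-x_j}\frac{(H_{ij}+H_{ji})^2}2+\frac{y_i+y_j}{x_i+x_j}\frac{(H_{ij}-H_{ji})^2}2\right]+\sum_{j\in\beta_0,\ i\in I}\frac{y_i}{x_i}H_{ji}^2.\tag{2.5}$$
Under (A), the sum is well defined in $(-\infty,+\infty]$. Indeed, $\kappa_G\ge0$ in case (a), while $\kappa_G\ge-r$ and $\|H\|_2<\infty$ in case (b).

Partition $I$ into the classes $\gamma$ on which the pair $(x_i,y_i)$ is constant, and let $\gamma_0=\{i:x_i=y_i=0\}$. Let $C(H)\in\mathbb M$ be the block diagonal operator with blocks
$$\tfrac12(H_{\gamma\gamma}+H_{\gamma\gamma}^T)\quad(\gamma\ne\gamma_0),\qquad H_{\gamma_0\cup\beta_0,\,\gamma_0}.$$
By (2.3), $C(H)$ has the same components as $H$ along the $E_{ii}$ and $\mathcal G_0$, and it has no other components. The spectral theorem and the singular value decomposition give
$$C(H)=\sum_{i\in I}c_iu_iv_i^T.\tag{2.6}$$
Here, for $\gamma\ne\gamma_0$, the vectors $u_i=v_i$ with $i\in\gamma$ form an orthonormal basis of $\ell^2(\gamma)$. For $i\in\gamma_0$, the $u_i$ and $v_i$ form orthonormal families in $\ell^2(\gamma_0\cup\beta_0)$ and $\ell^2(\gamma_0)$.

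We write $c(H)=(c_i)\in\mathbb E$. The results below hold for every choice of (2.6). For $H=\operatorname{diag}h$ we have $q(H)=0$, and we may take $c(H)=h$.

## 3 A Dimension-Free Diagonalization Estimate

In this section we replace a nearly diagonal operator by a diagonal one with exactly the same singular values. Sorting the singular values is not enough. When $X$ has infinite rank, the singular values created by a perturbation of its kernel are interlaced with the small singular values of $X$, and they must be returned to the kernel positions.

**Lemma 3.1.** *Let $z,z'$ be finite vectors of equal length, and let $a\in\mathbb R^\nu$. Then $\|z^*-z'^*\|\le2^\nu\|(a,z)^*-(a,z')^*\|$.*

*Proof.* By induction we may take $\nu=1$. We may also assume that all entries are nonnegative. Pair the entries of $(a,z)$ and $(a,z')$ in nonincreasing order, and let $e$ be the vector of differences. If the two copies of $a$ form a pair, delete it. Otherwise replace the pairs $(z_i,a)$ and $(a,z_j')$ by $(z_i,z_j')$. This pairs $z$ with $z'$, and the new vector of differences has norm at most $\|e\|+\|e\|_\infty\le2\|e\|$. Now apply (2.1). ∎

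**Proposition 3.2.** *Let $x$ and $y$ be similarly ordered. Let $Z\in\mathbb M$, $d\in\mathbb E$ and $\delta\ge\|Z-\operatorname{diag}d\|$. Let $\Gamma\subset I$ have $\nu<\infty$ elements, and let $\eta>0$ satisfy*
$$\eta<|d_i|\quad(i\in\Gamma),\qquad\theta:=\nu\delta^2/\eta^2<1.$$
*Then for each $\varepsilon>0$ there are $w,w^\circ\in\mathbb E$ with $w^*=(w^\circ)^*=\sigma(Z)$ and*
$$\|w^\circ-x\|\le\|Z-X\|+\varepsilon,\tag{3.1}$$
$$\|w-d\|\le2^{\nu+1}(\delta+\nu\eta)+2\|(d-x)_{\Gamma^c}\|+\varepsilon,\tag{3.2}$$
$$\langle Y,Z\rangle\le(1-\theta)\langle y,w\rangle+\theta\langle y,w^\circ\rangle+\varepsilon.\tag{3.3}$$

*Proof.* We first take $I$ and $J$ finite and prove the result with $\varepsilon=0$. Relabel $I$ so that both $x$ and $y$ are nonincreasing. Put $w^\circ=s=\sigma(Z)$. Then (3.1) follows from (2.1), and $w^\circ$ maximizes $\langle y,\cdot\rangle$ among the signed permutations of $s$.

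*Step 1: a random signed permutation.* Take a singular value decomposition $Z=\sum_{l\in I}s_lu_lv_l^T$, and set
$$b_{il}^\pm=\tfrac14\big(u_l(i)\pm v_l(i)\big)^2\qquad(i,l\in I).$$
The matrix $b^++b^-$ has entries $\frac12(u_l(i)^2+v_l(i)^2)$, so its row and column sums are at most one. Add a nonnegative matrix that makes it doubly stochastic, and give half of the addition to each of $b^+$ and $b^-$. We obtain $B^\pm\ge b^\pm$ such that $B^++B^-$ is doubly stochastic and $B_{il}^+-B_{il}^-=u_l(i)v_l(i)$.

By Birkhoff's theorem there is a random permutation $\pi$ with $\Pr(\pi(i)=l)=B_{il}^++B_{il}^-$. Given $\pi$, choose signs $\zeta_i=\pm1$ with probabilities proportional to $B^\pm_{i\pi(i)}$. Then $\omega_i=\zeta_is_{\pi(i)}$ defines a random signed permutation of $s$, with expectation
$$\mathsf E\,\omega=\operatorname{dg}Z.\tag{3.4}$$

*Step 2: the coordinates in $\Gamma$.* Let $i\in\Gamma$ and $\xi=(e_i,e_i)/\sqrt2$. Since $\mathcal B(\operatorname{diag}d)\xi=d_i\xi$, we have $\|\mathcal B(Z)\xi-d_i\xi\|_2\le\delta$.

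The operator $\mathcal B(Z)$ has an orthonormal eigenbasis consisting of the vectors $(u_l,\pm v_l)/\sqrt2$, with eigenvalues $\pm s_l$, and of $|\beta_0|$ further null vectors. The squared coefficients of $\xi$ along the former are $b_{il}^\pm$. The squared coefficients belonging to eigenvalues at distance greater than $\eta$ from $d_i$ sum to at most $\delta^2/\eta^2$. The eigenvalue zero is among these, because $|d_i|>\eta$. Since $B^\pm\ge b^\pm$, it follows that
$$\Pr(|\omega_i-d_i|\le\eta)\ge1-\delta^2/\eta^2.$$
So the event that $|\omega_i-d_i|\le\eta$ for all $i\in\Gamma$ has probability at least $1-\theta$. Let $z$ be a value of $\omega$ in this event for which $\langle y,z\rangle$ is largest. From (3.4) and $\langle y,z\rangle\le\langle y,w^\circ\rangle$ we get
$$\langle Y,Z\rangle=\mathsf E\langle y,\omega\rangle\le(1-\theta)\langle y,z\rangle+\theta\langle y,w^\circ\rangle.$$

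*Step 3: the other coordinates.* Let $w=z$ on $\Gamma$. On $\Gamma^c$, let $w$ list the numbers $|z_i|$, $i\in\Gamma^c$, in nonincreasing order. Then $\langle y,w\rangle\ge\langle y,z\rangle$, which proves (3.3).

By (2.1), $\|(d_\Gamma+z_{\Gamma^c})^*-d^*\|\le\nu\eta+\delta$. Lemma 3.1 and (2.1) now give
$$\|(w-x)_{\Gamma^c}\|=\|(z_{\Gamma^c})^*-(x_{\Gamma^c})^*\|\le2^\nu(\delta+\nu\eta)+\|(d-x)_{\Gamma^c}\|.$$
Since $\|(w-d)_\Gamma\|\le\nu\eta$, (3.2) follows.

*Step 4: arbitrary $I$ and $J$.* For large $N$, apply the finite case to $Z_N$ and the restrictions of $x,y,d$ to $I_N$, with the same $\delta,\eta,\Gamma$. This gives vectors $\Pi\sigma(Z_N)$ and $\Pi^\circ\sigma(Z_N)$, where $\Pi,\Pi^\circ$ are signed permutations of $I_N$. Extend them by the identity, and put $w=\Pi\sigma(Z)$ and $w^\circ=\Pi^\circ\sigma(Z)$. By (2.1), each vector changes by at most $\|Z-Z_N\|$. Truncation does not increase norms, and $Z_N\to Z$. Hence (3.1)–(3.3) hold for large $N$. ∎

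**Corollary 3.3.** (i) *In case* (a) *of* (A), *$Y$ is a proximal subgradient of $F$ at $X$. In particular, $Q^{\tau,R}F$ never takes the value $-\infty$.*

(ii) *If $f$ is lsc and convex, then $f(\operatorname{dg}Z)\le F(Z)$. Hence $\Delta_tf(\operatorname{dg}H)\le\Delta_tF(H)$.*

*Proof.* (i) Take $\Gamma=\emptyset$, $d=x$ and $\delta=\|Z-X\|$. Apply (2.2) to $w$ and let $\varepsilon\downarrow0$. For $Z$ near $X$ this gives
$$F(Z)\ge F(X)+\langle Y,Z-X\rangle-2\rho\|Z-X\|^2.$$

(ii) This classical inequality follows from (3.4), which writes $\operatorname{dg}Z_N$ as a convex combination of signed permutations of $\sigma(Z_N)$. Form the same combination with $\sigma(Z)$ in place of $\sigma(Z_N)$. At the resulting point $f$ is at most $F(Z)$, and these points converge to $\operatorname{dg}Z$. ∎

## 4 Second Subderivatives of Orthogonally Invariant Operator Functions

We first record how a small rotation changes the difference quotient.

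**Lemma 4.1.** *Let $LZ=AZ+ZB$, with $A,B$ skew-symmetric and of finite rank. Put $\Theta_tH=\big(e^{tA}(X+tH)e^{tB}-X\big)/t$. Uniformly for $H$ in bounded sets,*
$$\Theta_tH=H+LX+\tfrac t2(2LH+L^2X)+O(t^2),$$
$$\Delta_tF(\Theta_tH)=\Delta_tF(H)+\langle LY,LX+2H\rangle+O(t).$$

*Proof.* The map $L$ is bounded on $\mathbb M$, and $e^{tL}Z=e^{tA}Ze^{tB}$. This gives the first expansion. Since $F(X+t\Theta_tH)=F(X+tH)$, we have
$$\Delta_tF(\Theta_tH)=\Delta_tF(H)-\tfrac2t\langle Y,\Theta_tH-H\rangle.$$
Now use $\langle Y,LZ\rangle=-\langle LY,Z\rangle$, and note that $\langle Y,LX\rangle=0$ because $LX$ has zero diagonal. ∎

**Proposition 4.2.** *In case* (a) *of* (A), *for all $\tau$, $R$ and $H\in\mathbb M$,*
$$Q^{\tau,R}F(H)=Q^{\tau,R}F(\operatorname{diag}c(H))+q(H).$$

*Proof.* Write $Q=Q^{\tau,R}F$. It is lsc by Lemma 2.1, and it is nowhere $-\infty$ by Corollary 3.3. For $G\in\mathcal G$ and $s\in\mathbb R$ we have
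$$Q\big(H+s\ell_G(x)G\big)=Q(H)+s^2\ell_G(x)\ell_G(y)+2s\ell_G(y)\langle G,H\rangle.\tag{4.1}$$
To see this, take $L=sL_G$ in Lemma 4.1 and use (2.4). If $(H_k)$ is admissible in the definition of $Q(H)$, then $(\Theta_{t_k}H_k)$ is admissible for $H+s\ell_G(x)G$, and $\langle G,H_k\rangle\to\langle G,H\rangle$. This proves "$\le$". The same inequality, applied at $H+s\ell_G(x)G$ with $-s$, proves "$\ge$".

Suppose that $\langle G,H\rangle\ne0$ for some $G\in\mathcal G_\infty$. Then (4.1) forces $Q(H)=+\infty$. Also $q(H)=+\infty$, so the assertion holds. We may therefore assume that $H$ has no such component. Put $C=C(H)$ and $T=H-C$. Then $T$ has components only along $\mathcal G_1$.

For $G\in\mathcal G_1$ and $\langle G,H'\rangle=0$, (4.1) reads $Q(H'+aG)=Q(H')+\kappa_Ga^2$. The truncation $T_N$ is a finite combination of elements of $\mathcal G_1$, each orthogonal to both $C$ and $H-T_N$. Hence
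$$Q(C+T_N)=Q(C)+q(T_N),\qquad Q(H)=Q(H-T_N)+q(T_N).$$
As $N\to\infty$, we have $C+T_N\to H$, $H-T_N\to C$ and $q(T_N)\uparrow q(H)$. By lower semicontinuity, the first identity gives $Q(H)\le Q(C)+q(H)$ and the second gives the reverse inequality. This argument includes the case $q(H)=+\infty$.

It remains to show that $Q(C)=Q(\operatorname{diag}c)$, where $c=c(H)$. Consider pairs $(U,V)$ of block diagonal orthogonal operators that agree on each $\ell^2(\gamma)$ with $\gamma\ne\gamma_0$, and that are arbitrary on $\ell^2(\gamma_0\cup\beta_0)$ and $\ell^2(\gamma_0)$, respectively. The map $Z\mapsto UZV^T$ fixes $X$ and $Y$. It preserves $F$ and the norm. It also preserves $\rightharpoonup$, since bounded entrywise convergence implies weak operator convergence. Therefore it preserves $Q$.

For each finite $\Lambda\subset I$, some such pair satisfies $Ue_i=u_i$ and $Ve_i=v_i$ for $i\in\Lambda$, with $u_i,v_i$ from (2.6). Then
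$$\|U(\operatorname{diag}c)V^T-C\|=\|\operatorname{diag}c-U^TCV\|\le2\|c_{\Lambda^c}\|.$$
Letting $\Lambda\uparrow I$ and using lower semicontinuity at both $C$ and $\operatorname{diag}c$ proves the equality. ∎

Next we compare $F$ with $f$ in diagonal directions.

**Proposition 4.3.** *Assume case* (a) *of* (A). *If $R=0$, or if $f$ is lsc and convex, then*
$$Q^{\tau,R}F(\operatorname{diag}h)=Q^{\tau,R}f(h)\qquad\text{for all }\tau\text{ and }h\in\mathbb E.$$

*Proof.* The inequality "$\le$" follows from $\Delta_tF(\operatorname{diag}h')=\Delta_tf(h')$. If $f$ is lsc and convex, "$\ge$" follows from Corollary 3.3(ii), because $\operatorname{dg}$ maps admissible sequences to admissible sequences.

Let $R=0$. Suppose that $H_k\to\operatorname{diag}h$ and $\liminf_k\Delta_{t_k}F(H_k)<a<\infty$. Put $\varepsilon_k=\|H_k-\operatorname{diag}h\|+1/k$, and fix a finite subset $\Gamma$ of the support of $h$. Apply Proposition 3.2 with
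$$Z=X+t_kH_k,\qquad d=x+t_kh,\qquad\delta=t_k\varepsilon_k,\qquad\eta=t_k\sqrt{\varepsilon_k},\qquad\varepsilon=t_k^3.$$
Its hypotheses hold for large $k$. Indeed, $\theta_k=|\Gamma|\varepsilon_k\to0$, and for $i\in\Gamma$ either $d_i\to x_i>0$ or $|d_i|=t_k|h_i|$ with $h_i\neq0$.

Write the resulting vectors as $w=x+t_kh^k$ and $w^\circ=x+t_kz^k$. By (3.1), the sequence $(z^k)$ is bounded. By (3.2),
$$\limsup_k\|h^k-h\|\le2\|h_{\Gamma^c}\|.$$
We have $f(w)=f(w^\circ)=F(Z)$. Whenever this value is finite, (3.3) gives
$$\Delta_{t_k}F(H_k)\ge(1-\theta_k)\Delta_{t_k}f(h^k)+\theta_k\Delta_{t_k}f(z^k)-2t_k.$$
By (2.2), $\Delta_{t_k}f(z^k)\ge-\rho\|z^k\|^2$ for large $k$. Consequently $\liminf_k\Delta_{t_k}f(h^k)<a$.

The set $\Gamma$ can be chosen to make $\|h_{\Gamma^c}\|$ arbitrarily small. So there are $k_1<k_2<\cdots$ and $\tilde h^j\to h$ with $\Delta_{t_{k_j}}f(\tilde h^j)<a$. Using $h$ itself at the other indices, we get $Q^{\tau,0}f(h)\le a$. ∎

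We can now prove the main result.

**Theorem 4.4.** *Let $f\colon\mathbb E\to(-\infty,+\infty]$ be absolutely symmetric and $F=f\circ\sigma$. Let $X$ and $Y$ be as in* (2.3).

(i) *Under* (A), *for every $H\in\mathbb M$,*
$$\mathrm d^2F(X\mid Y)(H)=\mathrm d^2f(x\mid y)(c(H))+q(H),\tag{4.2}$$
*with $q$ and $c$ given by* (2.5) *and* (2.6). *Moreover, $F$ is twice epi-differentiable at $X$ for $Y$ if and only if $f$ is twice epi-differentiable at $x$ for $y$.*

(ii) *If $f$ is lsc and convex and $y\in\partial f(x)$, then* (A) *holds, and for every $H\in\mathbb M$,*
$$\mathrm d_w^2F(X\mid Y)(H)=\mathrm d_w^2f(x\mid y)(c(H))+q(H).\tag{4.3}$$
*Moreover, $F$ is strongly twice epi-differentiable at $X$ for $Y$ if and only if $f$ is so at $x$ for $y$.*

*Proof.* We claim that
$$Q^{\tau,R}F(H)=Q^{\tau,R}f(c(H))+q(H)\tag{4.4}$$
for all $\tau$, with $R=0$ in (i) and with any $R$ in (ii). In case (a) this follows from Propositions 4.2 and 4.3. By Lemma 2.3, this case covers (ii).

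In case (b), the embedding $\mathbb E\subset\ell^2$ is continuous by the closed graph theorem. Take $r$ from Lemma 2.3, and put
$$\tilde f=f+\tfrac r2\|\cdot\|_2^2,\qquad\tilde F=\tilde f\circ\sigma,\qquad\tilde y=y+rx.$$
These data satisfy case (a) of (A). They have the same classes $\gamma$ and the same sets $\mathcal G_0,\mathcal G_1,\mathcal G_\infty$. Furthermore,
$$\Delta_t\tilde f=\Delta_tf+r\|\cdot\|_2^2,\qquad\Delta_t\tilde F=\Delta_tF+r\|\cdot\|_2^2.$$
In particular, $Y$ is again a proximal subgradient of $F$. If $H$ has a component along $\mathcal G_\infty$, then $\tilde q(H)=q(H)=+\infty$. Otherwise
$$\tilde q(H)=q(H)+r\big(\|H\|_2^2-\|c(H)\|_2^2\big).$$
In both situations, (4.4) for $\tilde F$ with $R=0$ gives (4.4) for $F$.

Taking infima in (4.4) proves (4.2) and (4.3). If $Q^{\tau,R}f$ is independent of the parameters, then so is $Q^{\tau,R}F$, by (4.4). The converse follows by taking $H=\operatorname{diag}h$. Lemma 2.1(ii) now gives both equivalences. ∎

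Parabolic regularity is inherited when the rank is finite.

**Theorem 4.5.** *Assume* (A), *and let $X$ have finite rank. If $f$ is parabolically regular at $x$ for $y$, then $F$ is parabolically regular at $X$ for $Y$.*

*Proof.* It suffices to prove $\mathrm d_p^2F(H)\le\mathrm d^2F(H)$ when the right side is finite. Then $H$ has no component along $\mathcal G_\infty$. Put $C=C(H)$ and $c=c(H)$.

With the vectors in (2.6), define a linear isometry $D\colon\mathbb E\to\mathbb M$ by $Dh=\sum_ih_iu_iv_i^T$. It satisfies $Dx=X$, $Dc=C$, $\sigma(Dh)=h^*$ and $\langle Y,Dh\rangle=\langle y,h\rangle$. Hence $\Delta_tF(Dh)=\Delta_tf(h)$, and so $\mathrm d_p^2F(C)\le\mathrm d_p^2f(c)$.

Each $G\in\mathcal G_1$ involves an index in the finite support of $x$, and $|\ell_G(x)|$ is bounded away from zero on $\mathcal G_1$. The numbers $s_G=\langle G,H\rangle/\ell_G(x)$ are therefore square summable. Thus $L=\sum_{\mathcal G_1}s_GL_G$ has the form $LZ=AZ+ZB$, where $A,B$ are skew-symmetric Hilbert–Schmidt operators. Their nonzero entries lie in the union of finitely many rows and columns, so they have finite rank. By (2.4),
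$$LX=H-C,\qquad\langle LY,LX+2C\rangle=q(H).$$
By Lemma 4.1, $\Theta_t(C+\frac t2W')=H+\frac t2W''$, where $W''\to W+2LC+L^2X$ as $t\downarrow0$ and $W'\to W$. The second expansion in that lemma and (4.2) yield
$$\mathrm d_p^2F(H)\le\mathrm d_p^2F(C)+q(H)\le\mathrm d^2f(c)+q(H)=\mathrm d^2F(H).\qquad∎$$

**Remark 4.6.** Let $I$ and $J$ be finite and let $f$ be lsc and convex. We may take $x=\sigma(X)$ and $y=\sigma(Y)$. For $H$ in the critical cone, [9, Proposition 5.2] shows that $H$ has no component along $\mathcal G_\infty$ and that $\sigma'(X;H)$ is a choice of $c(H)$. Written in entries, the two curvature terms of [9, Theorem 5.6] add up to (2.5); here one uses $4H_{ij}H_{ji}=(H_{ij}+H_{ji})^2-(H_{ij}-H_{ji})^2$. Thus Theorems 4.4 and 4.5 contain that theorem.

The next three examples show what changes in infinite dimensions. In all of them $I=J=\mathbb N$ and $\mathbb E=\ell^2$. We write $\delta_S$ for the indicator function of a set $S$.

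**Example 4.7** (The sequence $x$ cannot be replaced by $\sigma(X)$). Let $f(z)=\sum_i\varphi(z_i)$, where $\varphi(0)=0$ and $\varphi(s)=s^2(4+\sin\log|s|)$. For $s\ne0$,
$$\varphi''(s)=8+\sin\log|s|+3\cos\log|s|\in[4,12].$$
So $f$ is convex and has a Lipschitz gradient. At any point, its quotients $\Delta_tf$ for the gradient are Lipschitz on bounded sets, uniformly in $t$. Take $x=(0,2^{-1},2^{-2},\dots)$ and $y=\nabla f(x)$. Then $\sigma(X)=(2^{-i})_{i\ge1}$ and $\sigma(Y)=\nabla f(\sigma(X))$.

At $(\sigma(X),\sigma(Y))$, dominated convergence gives $\Delta_tf(h')\to\sum_i\varphi''(2^{-i})h_i^2$ as $t\downarrow0$ and $h'\to h$. Hence $f$ is parabolically epi-differentiable and parabolically regular there, and it meets every hypothesis imposed on $f$ in [9, Theorem 5.6].

At $(x,y)$, however, $\Delta_tf(e_1)=8+2\sin\log t$, so $Q^{\tau,0}f(e_1)$ depends on $\tau$. By Theorem 4.4, $F$ is not twice epi-differentiable at $X$ for $Y$.

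**Example 4.8** (Convexity cannot be dropped in Theorem 4.4(ii)). Let $S$ consist of those $z$ for which $z^*$ is $(a,0,0,\dots)$ or $(a,a,0,\dots)$ with $a\ge0$. Let $f=\delta_S$ and $x=y=0$. The set $S$ is a sequentially weakly closed cone, and $\Delta_tf=f$. So $f$ is strongly twice epi-differentiable at $0$ for $0$.

For $k\ge3$, put $H_k=2e_1e_1^T+(e_2+e_k)(e_2+e_k)^T$. Then $\sigma(H_k)=(2,2,0,\dots)$ and $H_k\rightharpoonup H=\operatorname{diag}(2,1,0,\dots)$. Therefore $\mathrm d_w^2F(H)=0$, while $\mathrm d^2F(H)=+\infty$.

**Example 4.9** (Finite rank cannot be dropped in Theorem 4.5). Let $x_i=y_i=4^{-i}$, and let $f=\delta_S$ for the closed convex set
$$S=\Big\{z:\ \sum_{i\le j}z_i^*\le\sum_{i\le j}x_i\ \text{ for all }j\Big\}.$$
If $x+th\in S$, then all partial sums of $h$ are nonpositive. Summation by parts gives
$$\langle y,h\rangle=\sum_j(x_j-x_{j+1})\sum_{i\le j}h_i,$$
so $y\in\partial f(x)$. Suppose that $h^k\rightharpoonup h$ and that $\Delta_{t_k}f(h^k)$ is bounded. Then $h$ has nonpositive partial sums and $\langle y,h\rangle=0$, whence $h=0$. Thus $Q^{\tau,R}f=\mathrm d_p^2f=\delta_{\{0\}}$. So $f$ is parabolically regular, and both $f$ and $F$ are strongly twice epi-differentiable.

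Let $H=\sum_Nj_N^{-1}K_{2N-1,2N}$ with $j_N=N$. By (4.2), $\mathrm d^2F(H)=\|H\|_2^2<\infty$. Suppose that $\mathrm d_p^2F(H)<\infty$. Then there are $t_k\downarrow0$ and $W_k\to W$ such that $Z^k=X+t_kH+\frac12t_k^2W_k$ satisfies $\sigma(Z^k)\in S$.

The leading $2N\times2N$ block of $Z^k$ has nuclear norm at most $\sum_{i\le2N}x_i$. The same bound holds for its inner product with the orthogonal matrix $\exp(t_kbK_{2N-1,2N})$, for any $b\in\mathbb R$. Comparing terms of order $t_k^2$ gives
$$\frac12\sum_{i\le2N}W_{ii}+\frac{2b}N-\frac{b^2}2(x_{2N-1}+x_{2N})\le0.$$
Maximizing over $b$, we find $\sum_{i\le2N}W_{ii}\le-4\cdot16^N/(5N^2)$. For large $N$ this contradicts $|\sum_{i\le2N}W_{ii}|\le\sqrt{2N}\,\|W\|_2$. Hence $F$ is not parabolically regular at $X$ for $Y$.

## 5 The Nuclear Norm and Second-Order Optimality Conditions

The following result extends [9, Corollary 3.6]. The nuclear norm $\|\cdot\|_*$ is given the value $+\infty$ outside the trace class.

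**Corollary 5.1.** *Let $Y\in\partial\|\cdot\|_*(X)$, with $X,Y$ as in* (2.3). *Then the nuclear norm on $\mathbb M$ is strongly twice epi-differentiable at $X$ for $Y$, and*
$$\mathrm d^2\|\cdot\|_*(X\mid Y)(H)=\delta_{\mathcal K}(c(H))+q(H),\qquad\mathcal K=\{h\in\mathbb E:\ |h_i|=y_ih_i\text{ whenever }x_i=0\}.$$

*Proof.* Here $f$ is the $\ell^1$ norm, $0\le y_i\le1$, and $y_i=1$ when $x_i>0$. Hence
$$\Delta_tf(h)=\frac2{t^2}\sum_i\big(|x_i+th_i|-y_i(x_i+th_i)\big),$$
and every term is nonnegative. If $h\notin\mathcal K$, a single term forces $\Delta_{t_k}f(h^k)\to+\infty$ whenever $h^k\rightharpoonup h$. If $h\in\mathcal K$ has finite support, then $\Delta_tf(h)=0$ for small $t$. Such $h$ are dense in $\mathcal K$. By Lemma 2.1(i), $Q^{\tau,R}f=\delta_{\mathcal K}$ for all $\tau,R$, and Theorem 4.4 applies. ∎

For instance, at an injective operator with dense range in the trace class, the second subderivative is
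$$\sum_{i<j}\frac{(H_{ij}-H_{ji})^2}{x_i+x_j}.$$

We now turn to (P). Let $\mathbb E=\ell^p$ with $1\le p<\infty$, so that bounded sequences in $\mathbb M$ have $\rightharpoonup$-convergent subsequences. Let $\psi$ be twice Fréchet differentiable at $X$. Put $Y=-\nabla\psi(X)$ and $b(H)=\nabla^2\psi(X)(H,H)$, and suppose that (2.3) and (A) hold. Define
$$\Xi(H)=b(H)+\mathrm d^2f(x\mid y)(c(H))+q(H).$$
We follow the abstract scheme of Christof and Wachsmuth [4] (see also [16]), which uses the following nondegeneracy condition.

**(ND)** There are no $t_k\downarrow0$ and $H_k\rightharpoonup0$ with $\|H_k\|=1$ and $\limsup_k\,[b(H_k)+\Delta_{t_k}F(H_k)]\le0$.

**Theorem 5.2.** (i) *If $X$ is a local minimizer of* (P), *then $\Xi\ge0$ on $\mathbb M$.*

*Suppose further that $f$ is lsc, convex and strongly twice epi-differentiable at $x$ for $y$, and that $b$ is lsc along $\rightharpoonup$-convergent sequences.*

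(ii) *There is $a>0$ such that*
$$\psi(Z)+F(Z)\ge\psi(X)+F(X)+a\|Z-X\|^2\qquad\text{for all }Z\text{ near }X$$
*if and only if* (ND) *holds and $\Xi(H)>0$ for all $H\ne0$.*

(iii) *Condition* (ND) *holds if $H_k\rightharpoonup0$ and $b(H_k)\to0$ imply $H_k\to0$. It also holds if $p=1$, $F$ is the nuclear norm and $\nabla\psi(X)$ is compact.*

*Proof.* Uniformly for $H$ in bounded sets,
$$\tfrac2{t^2}\big[(\psi+F)(X+tH)-(\psi+F)(X)\big]=b(H)+\Delta_tF(H)+o(1).$$
Together with (4.2), this proves (i) and the necessity in (ii).

If quadratic growth fails, there are $t_k\downarrow0$ and unit vectors $H_k$ with $\limsup_k[b(H_k)+\Delta_{t_k}F(H_k)]\le0$. Pass to a subsequence with $H_k\rightharpoonup H$. Theorem 4.4(ii) gives $\Xi(H)=b(H)+\mathrm d_w^2F(H)\le0$. If $\Xi$ is positive away from zero, then $H=0$, and (ND) fails. This proves (ii).

For (iii), suppose that $(t_k)$ and $(H_k)$ violate (ND). Since $\Delta_{t_k}F\ge0$ and $\liminf_kb(H_k)\ge0$, both $b(H_k)$ and $\Delta_{t_k}F(H_k)$ tend to zero. This settles the first case.

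In the second case, the set $\Lambda=\{i:y_i=1\}$ is finite and contains the support of $x$. There is $\mu\in[0,1)$ with $y_i\le\mu$ outside $\Lambda$. For unit vectors $u\in\ell^2(J)$ and $v\in\ell^2(I)$,
$$1-\langle u,Yv\rangle\ge1-\tfrac12\sum_iy_i\big(u(i)^2+v(i)^2\big)\ge\tfrac{1-\mu}2\big(\|u_{\Lambda^c}\|_2^2+\|v_{\Lambda^c}\|_2^2\big).$$
Take a singular value decomposition $Z=X+t_kH_k=\sum_ls_lu_lv_l^T$. Since $\|Z\|_*-\langle Y,Z\rangle=o(t_k^2)$, we obtain
$$\sum_ls_l\big(\|(u_l)_{\Lambda^c}\|_2^2+\|(v_l)_{\Lambda^c}\|_2^2\big)=o(t_k^2).$$
Let $Z^\Lambda$ be the $\Lambda\times\Lambda$ block of $Z$, extended by zero. The sums $\sum_ls_l$ are bounded in $k$, so the Cauchy–Schwarz inequality gives
$$\|Z-Z^\Lambda\|_*\le\sum_ls_l\big(\|(u_l)_{\Lambda^c}\|_2+\|(v_l)_{\Lambda^c}\|_2\big)=o(t_k).$$
As $X=X^\Lambda$, it follows that $\|H_k-H_k^\Lambda\|_*\to0$. Also $H_k^\Lambda\to0$, because $\Lambda$ is finite. This contradicts $\|H_k\|_*=1$. ∎

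## 6 Conclusion

We have computed the second subderivative of $f\circ\sigma$ and characterized its twice epi-differentiability on separable symmetrically normed ideals, at operators of any rank. For lsc convex $f$ the results also hold in the sense of Mosco. They cover every subgradient, except those on the trace class that cannot be diagonalized together with $X$. For nonconvex $f$ and $\mathbb E\not\subset\ell^2$, we do not know whether the ordering condition in (A) can be removed. Example 4.9 shows that the route through parabolic regularity is not available at infinite rank, even for convex functions.
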